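# Equilibrium Problems with Approximate Subgradients: Oracle Complexity and the Sequential Fat-Shattering Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the approximate subgradients that a deterministic method needs to solve a monotone equilibrium problem on a bounded closed convex subset $C$ of a Hilbert space. The subgradients lie in a given symmetric convex set $G$ whose elements are uniformly bounded on $C-C$. For every such pair, the sequential fat-shattering dimension of $(C,G)$ is a lower bound, up to subpolynomial factors in the count and in the accuracy. This holds already for convex minimization. If the dimension grows with exponent $\rho\ge1$, and the subgradient error is a fixed positive fraction, at most one half, of the accuracy, then both problems have complexity exponent exactly $\rho$. For exact subgradients, the complexity is polynomial if and only if the dimension is. An application to common solutions of systems of equilibrium problems is given.

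## 1. Introduction

Throughout, $C$ is a nonempty bounded closed convex set in a real Hilbert space $H$, and $g(x)$ stands for $\langle g,x\rangle$. The equilibrium problem for $F:C\times C\to\mathbf R$ asks for a point of
$$\mathrm{EP}(F)=\{u\in C: F(u,v)\ge0\ \ \forall v\in C\}.\tag{1.1}$$
We use the usual hypotheses [2, 3].

*Condition 1.* For all $u,v\in C$, we have $F(u,u)=0$ and $F(u,v)+F(v,u)\le0$. The function $F(u,\cdot)$ is convex and lower semicontinuous, and $F(\cdot,v)$ is upper semicontinuous on segments.

Kim and Buong [1] proved strong convergence of an iteration for a common solution of $N$ such problems, with exact or approximate data and without geometric assumptions on the convex set. Each of their steps uses the resolvents $T_i$, defined by
$$T_iz\in C,\qquad F_i(T_iz,v)+\langle T_iz-z,v-T_iz\rangle\ge0\quad\forall v\in C.\tag{1.2}$$
This is again an equilibrium problem. We ask how much approximate information such a problem requires on an arbitrary $C$.

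Fix a nonempty convex set $G=-G\subset H$ of admissible slopes, normalized by
$$|g(x-y)|\le1\qquad(g\in G,\ x,y\in C).\tag{1.3}$$

*Definition 1.1.* A $\delta$-oracle for $F$ answers a query $x\in C$ with some $g\in G$ such that
$$F(x,y)\ge g(y-x)-\delta\quad\forall y\in C.\tag{1.4}$$
Let $Q_{\rm eq}(\varepsilon,\delta)$ be the least number of queries with which a deterministic method finds $\hat x\in C$ satisfying $\sup_{y\in C}F(y,\hat x)\le\varepsilon$. The method must succeed for all $F$ satisfying Condition 1 that have a $\delta$-oracle, and for all admissible answers.

Define $Q_{\min}(\varepsilon,\delta)$ in the same way for the task $f(\hat x)-\min_Cf\le\varepsilon$. Here $f$ is a maximum of finitely many affine functions with slopes in $G$. The answer at $x$ is an affine $\ell\le f$ with slope in $G$ and $\ell(x)\ge f(x)-\delta$.

Taking $F(x,y)=f(y)-f(x)$ shows that $Q_{\min}\le Q_{\rm eq}$. These are the oracles of inexact subgradient methods [4, 5]. In [1] the data satisfy
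$$|F^h(u,v)-F(u,v)|\le h\varphi(\|u\|)\|u-v\|,\tag{1.5}$$
with $\varphi$ bounded on bounded sets. Every subgradient of $F^h(x,\cdot)$ at $x$ then satisfies (1.4) with $\delta=O(h)$.

*Definition 1.2* (see [6]). A set $V\subset C$ shatters a tree of depth $n$ at scale $r>0$ if there are affine functions $h_v$ with slopes in $G$, indexed by the sign sequences $v$ of length less than $n$, and points $p_\sigma\in V$, $\sigma\in\{\pm1\}^n$, such that
$$\sigma_t\,h_{\sigma_1\dots\sigma_{t-1}}(p_\sigma)\ge r,\qquad t=1,\dots,n.\tag{1.6}$$
The sequential fat-shattering dimension $d(V,r)$ is the supremum of these $n$, with $d(\emptyset,r)=-1$. Put
$$d(r)=d(C,r),\qquad \rho=\limsup_{r\to0}\frac{\log(1+d(r))}{\log(1/r)}\in[0,\infty].$$
By (1.3), $d(r)=0$ for $r>1/2$.

The complexity of minimization on $\ell_p$ balls goes back to Nemirovski and Yudin [7]. For general $(C,G)$, the lower bounds known to me use the ordinary fat-shattering dimension, in which $h_v$ depends only on the length of $v$; see Sridharan [8]. General upper bounds come from online learning and use sequential quantities [9]. The closest work is that of Bullins, Guzmán, Martínez-Rubio and Molina [10], who derive minimax rates for nondual pairs from bounds on fat-shattering dimensions.

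The two dimensions can be far apart. Take the nondecreasing $[0,1]$-valued functions in $L^2[0,1]$, with $G=\{g:\|g\|_1\le1\}$. The ordinary dimension is finite at every scale, while bisection gives $d(1/2)=\infty$.

Our main result, Theorem 2.7, shows that the sequential dimension is itself a lower bound when the data are approximate. For each $\gamma>0$, if $1\le n\le d(\varepsilon)$ and $Z=n/\varepsilon$ is large in terms of $\gamma$ alone, then
$$Q_{\min}(\varepsilon Z^{-\gamma},\varepsilon Z^{-2\gamma})\ge nZ^{-9\gamma}-1.\tag{1.7}$$
Consequently, if $\rho\ge1$ and $\delta=a\varepsilon$ with fixed $0<a\le1/2$, equilibrium problems and minimization have the same complexity exponent, namely $\rho$. In Section 3 we show that $\rho\ge1$ whenever $C$ is not totally bounded in the seminorm defined by $G$, and we return to the systems of [1].

## 2. Main Results

All probability spaces below are finite, and entropy is measured in bits. We begin with two known facts.

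**Lemma 2.1** (see [6, 11]). *Let $\emptyset\ne V\subset C$, $d(V,r)<\infty$, $g\in G$ and $s\in\mathbf R$. At least one of $V\cap\{g\le s\}$ and $V\cap\{g\ge s+2r\}$ has smaller dimension than $V$ at scale $r$.*

Indeed, otherwise two trees of depth $d(V,r)$ could be joined under the root $g-s-r$.

**Lemma 2.2** (see [12, 13]).

(i) *If $X_1,\dots,X_m$ are martingale differences bounded by $b$, then $\mathbf P(|m^{-1}\sum X_t|>a)\le2\exp(-ma^2/(2b^2))$.*

(ii) *If the supremum of a family of continuous affine functions exceeds $a$ everywhere on a weakly compact convex set, then a finite convex combination of them is at least $a$ on that set.*

Fix $\beta>0$ and an integer $J\ge2$ with $2^{-J}\le\beta/2$. Call a finite nonempty set $U\subset C$ with barycenter $c$ *tight* if
$$\#\{p\in U:|g(p-c)|>\beta\}\le2^{-J}|U|\quad\forall g\in G.\tag{2.1}$$
This notion, and the way such sets are extracted below, adapt the good sets of Malliaris and Shelah [14]. Write $D(U)=d(U,\beta/4)$.

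**Lemma 2.3.** *Every finite nonempty $U\subset C$ has a partition into tight sets $U_1,\dots,U_k$ with*
$$\sum_i\frac{|U_i|}{|U|}\log_2\frac{|U|}{|U_i|}\le(J+3)\sum_i\frac{|U_i|}{|U|}\bigl(D(U)-D(U_i)\bigr).\tag{2.2}$$

*Proof.* Suppose that a set $V$ with barycenter $c$ is not tight. Then $\beta<1$, and for some $g\in G$ a proportion at least $2^{-J-1}$ of $V$ satisfies $g(p-c)>\beta$. Since $g(p-c)\ge-1$ and its mean is zero, a proportion at least $\beta/(2+\beta)\ge2^{-J-1}$ satisfies $g(p-c)\le\beta/2$. By Lemma 2.1, one of these two subsets has smaller $D$. Repeating this, we reach a tight $V'\subset V$ with
$$D(V')<D(V),\qquad\log_2(|V|/|V'|)\le(J+1)(D(V)-D(V')).$$

Start with $V_1=U$. While $V_i$ is not tight, extract such a set $U_i$ and put $V_{i+1}=V_i\setminus U_i$. The last remainder $V_k$ is tight, and we put $U_k=V_k$. For all $i$,
$$\log_2(|V_i|/|U_i|)\le(J+1)(D(U)-D(U_i)).$$
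Summation by parts gives
$$\sum_i|U_i|\ln\frac{|U|}{|V_i|}=\sum_{i<k}|V_{i+1}|\ln\frac{|V_i|}{|V_{i+1}|}\le\sum_{i<k}|U_i|\le\sum_i|U_i|\bigl(D(U)-D(U_i)\bigr).$$
These two estimates imply (2.2). □

The next lemma is the central step. It splits every slope into a few pieces, each of which is nearly constant on a large set of earlier barycenters.

Fix integers $L\ge1$ and $M=2^\lambda$. A *type* is a set $S\subset\{0,\dots,\lambda-1\}$ with $|S|\le L$. The number of types is $P\le(\lambda+1)^L$. An integer $0\le j<M$ is an *$S$-time* if its binary digits in the positions of $S$ all equal 1. Put
$$\Lambda=2^{L+1},\qquad A=5(L+2)\Lambda^2,\qquad W=1+M(2/\beta+2).$$
Let $p$ be uniform on a finite set $\Omega\subset C$. Let $\mathcal F_0,\dots,\mathcal F_j$, $j<M$, be successively finer partitions of $\Omega$ into tight sets, and let $c_s=\mathbf E[p\mid\mathcal F_s]$. Define the symmetric convex sets
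$$\mathcal N_j^S=\{k\in AG:\ |k(c_s-c_{s'})|\le A\beta\text{ for all $S$-times }s,s'\le j\}.\tag{2.3}$$

**Lemma 2.4.** *Let $0\in\mathcal C\subset G$ and $|\mathcal C|\le2^I$, where $I(2J^{-1}\log_2W)^L<J/2$. For each type $S$ for which $j$ is an $S$-time, one can construct from $c_0,\dots,c_j$*
$$k^S(g)\in\mathcal N_j^S,\qquad e_u^S\in AG,\qquad\theta_u^S(g)\in[-1,1]\qquad(g\in\mathcal C,\ 0\le u\le L)$$
*such that, with probability at least $1-P2^{1-J/2}$,*
$$g=\sum_S\Bigl(k^S(g)+\sum_{u=0}^L\theta_u^S(g)e_u^S\Bigr)\quad\forall g\in\mathcal C.\tag{2.4}$$

*Proof. Patterns.* Let $g\in\Lambda G$ and $a\le j$. Put $\tau_0=a$, and let the *jump* $\tau_{i+1}$ be the first $s\in(\tau_i,j]$ with $|g(c_s-c_{\tau_i})|>2\Lambda\beta$, if there is one.

Consider an atom on which the next jump occurs. By its tightness, at least half of its points satisfy $|g(p-c_{\tau_i})|>\Lambda\beta$. These atoms are disjoint, so tightness at time $\tau_i$ bounds the conditional probability of another jump by $2^{1-J}$. Hence
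$$\mathbf P(g\text{ has more than }k\text{ jumps}\mid\mathcal F_a)\le2^{(1-J)(k+1)}.\tag{2.5}$$

The *pattern* of $g$ on $[a,b]$ lists the jumps $\tau_i\le b$, together with the numbers $g(c_{\tau_i}-c_a)$ rounded down to multiples of $\Lambda\beta$. At most $W^k$ patterns have $k$ or fewer jumps. If $g$ and $g'$ have the same pattern on $[a,b]$, then
$$|(g-g')(c_s-c_a)|\le5\Lambda\beta\qquad(a\le s\le b).\tag{2.6}$$

*Telescoping.* For each position $i$ at which $j$ has digit 1, let $b_i$ be $j$ with its digits in positions $\le i$ set to zero, and let $b_i'=b_i+2^i$. The intervals $[b_i,b_i')$ partition $[0,j)$. Every integer in $[b_i,b_i')$ has digit 0 in position $i$.

We define $g_S$ recursively, starting from $g_\emptyset=g$. Put $\mathcal C_S=\{g_S:g\in\mathcal C\}$. Put $a(\emptyset)=0$, and $a(S)=b'_{\min S}$ otherwise. Fix a linear order on $H$ in which 0 comes first. Let $\pi_b(g_S)$ be the first member of $\mathcal C_S$ with the same pattern as $g_S$ on $[a(S),b]$. Set
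$$g^S=g_S-\pi_j(g_S),\qquad g_{S\cup\{i\}}=\pi_{b_i'}(g_S)-\pi_{b_i}(g_S).\tag{2.7}$$
The second definition applies when $|S|<L$ and $i$ is a position of a digit 1 of $j$ lying below all elements of $S$.

By induction, $0\in\mathcal C_S\subset2^{|S|}G$, and $\mathcal C_S$ is $\mathcal F_{a(S)}$-measurable. In particular $\pi_{a(S)}(g_S)=0$ and $g^S\in\Lambda G$. The intervals belonging to the admissible $i$ partition $[a(S),j)$. Therefore
$$g_S=g^S+\sum_ig_{S\cup\{i\}}\qquad(|S|<L).\tag{2.8}$$

Put $I_l=I(2J^{-1}\log_2W)^l$. For $|S|=l$, consider the event that $|\mathcal C_S|\le2^{I_l}$ and some member of $\mathcal C_S$ has more than $k=\lfloor2I_l/J\rfloor$ jumps after time $a(S)$. By (2.5), its probability is at most
$$2^{I_l+(1-J)(k+1)}\le2^{1-J/2}.$$
Suppose that none of these events occurs. The vector $g_{S\cup\{i\}}$ is determined by the pattern of $g_S$ on $[a(S),b_i']$. Since $W^k\le2^{I_{l+1}}$, induction gives $|\mathcal C_S|\le2^{I_{|S|}}$ for all $S$.

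If $|S|=L$, there are then no jumps, because $I_L<J/2$. Thus $\pi_j(g_S)=0$ and $g^S=g_S$. Together with (2.8), this gives $g=\sum_Sg^S$.

*Correction.* This part holds for every outcome. Let $S=\{i_1>\dots>i_l\}$, $a_0=0$ and $a_u=b'_{i_u}$. Every $S$-time $s\le j$ lies in one of
$$[a_0,b_{i_1}],\ \dots,\ [a_{l-1},b_{i_l}],\ [a_l,j].$$
On the interval starting at $a_u$, estimate (2.6) applies to the differences taken at stage $u$ of (2.7). Each later difference at most doubles the bound. On that interval, therefore,
$$|g^S(c_s-c_{a_u})|\le5\Lambda\beta\,2^{L}.\tag{2.9}$$

Map each $g^S$, $g\in\mathcal C$, to $(g^S(c_{a_u}-c_j))_{u\le l}\in\mathbf R^{l+1}$. Among the $g^S$, choose vectors $e_u^S$ whose images form a basis of the span of all the images, with the largest possible volume. Complete the list by zeros. By Cramer's rule there are $|\theta_u^S(g)|\le1$ for which
$$k^S(g)=g^S-\sum_u\theta_u^S(g)e_u^S$$
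has image zero. By (2.9), $|k^S(g)(c_s-c_j)|\le A\beta/2$ for all $S$-times $s\le j$. Also $k^S(g)\in(L+2)\Lambda G$. Hence $k^S(g)\in\mathcal N_j^S$, and (2.4) holds whenever $g=\sum_Sg^S$. □

We next prove the upper bound. It is of the kind obtained in [10], and I claim no novelty for its method. It uses the experts of [15] and the accuracy certificates of [16].

**Theorem 2.5.** *Let $0<\varepsilon\le1$ and $0\le\delta\le\varepsilon/2$. Let the integer $q$ satisfy*
$$q>\frac{16}{\varepsilon}\Bigl(1+\log_2(8q+2)\int_{\varepsilon/16}^{1/2}d(r)\,dr\Bigr).\tag{2.10}$$
*There is a deterministic method that makes $q$ queries $x_t$ to a $\delta$-oracle for $F$ and finds convex weights $\lambda_t$ with*
$$\sum_t\lambda_tF(x_t,y)\ge-\varepsilon\quad\forall y\in C.\tag{2.11}$$
*In particular, $Q_{\rm eq}(\varepsilon,\delta)\le q$.*

*Proof.* Call $V\subset C$ *0-hard* if it is nonempty. Call it *$(k+1)$-hard* if for each $x\in C$ there is $\ell=g(\cdot-x)+\varepsilon/2$, with $g\in G$, such that $V\cap\{\ell\le0\}$ is $k$-hard. Hard sets are nonempty.

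If $C$ is not $q$-hard, the queries can be chosen so that the answers $g_t$ satisfy $\max_tg_t(y-x_t)>-\varepsilon/2$ on $C$. Lemma 2.2(ii) and (1.4) give (2.11). For $\hat x=\sum\lambda_tx_t$, convexity and monotonicity then give $F(y,\hat x)\le\varepsilon$.

Suppose instead that $C$ is $q$-hard. By Lemma 2.2(ii), the functions $\ell$ available at a $(k+1)$-hard set carry a finite distribution whose mean is at least $\varepsilon/4$ on $C$. Starting from $C$, draw two independent functions from this distribution in each of $q$ rounds. A fair coin selects one, $\ell_t$, and we cut the current set with it. Call the other $\ell_t'$. Let $p$ be a point of the final set, chosen as a function of $\ell_1,\dots,\ell_q$.

Then $\ell_t(p)\le0$ and $\mathbf E\ell_t'(p)\ge\varepsilon/4$. Also $\ell_t'(p)\le1$, because $\ell_t'$ is nonpositive somewhere on $C$. With $\nu(r)=\#\{t:\ell_t'(p)\ge r\}$, we obtain
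$$q\varepsilon/8\le\int_{\varepsilon/8}^1\mathbf E\nu(r)\,dr.\tag{2.12}$$

Fix $r>\varepsilon/8$ and put $b=d(r/2)$. An *expert* keeps a set $V$, initially $C$. It labels $\ell$ "low" if $d(V\cap\{\ell\le0\},r/2)=d(V,r/2)$, and "high" otherwise. It has a fixed list of at most $b$ update rounds. In each of these it intersects $V$ with a prescribed side, $\{\ell\le0\}$ or $\{\ell\ge r\}$, of a prescribed member of the pair. There are at most $(4q+1)^b$ experts.

Call a label wrong if it is high while $\ell(p)\le0$, or low while $\ell(p)\ge r$. Updating on a wrong label keeps $p$ in $V$ and lowers the dimension, by Lemma 2.1. Hence some expert has no wrong label outside its update rounds. For this expert, at least $\nu(r)-b$ of the other rounds have two different labels, and the coin selects the low member in all such rounds.

For a fixed expert, the first $k$ such selections are all low with probability at most $2^{-k}$. Thus $\mathbf P(\nu(r)\ge b+k)\le(4q+1)^b2^{-k}$, and
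$$\mathbf E\nu(r)\le2+d(r/2)\log_2(8q+2).$$
Inserting this in (2.12) contradicts (2.10). □

The lower bounds use a maximum of affine functions built during the run, as in [7]. The difficulty is that later pieces must not be too large at earlier queries. Plain averaging gives a first result, for exact data.

**Theorem 2.6.** *Let $M\ge1$ be an integer and $m=\lceil128M^2\varepsilon^{-2}\ln(4M^2)\rceil$. If $d(\varepsilon)\ge Mm$, then $Q_{\min}(\varepsilon/2,0)\ge M$.*

*Proof.* Take a tree of depth $Mm$ at scale $\varepsilon$ and a uniformly random $\sigma$. Write $h_t=h_{\sigma_1\dots\sigma_{t-1}}$. Each $h_t$ changes sign on $C$, so $|h_t|\le1$ there. For $0\le j<M$ put
$$Y_j=\frac1m\sum_{t=jm+1}^{jm+m}\sigma_th_t,\qquad\ell_j=\varepsilon-\frac{j\varepsilon}{2M}-Y_j,\qquad f=\max_j\ell_j.$$
Then $f(p_\sigma)\le0$.

Let $x_0,\dots,x_{M-2}$ be the queries of a method and $x_{M-1}$ its output. Answer $x_s$ with whichever of $\ell_0,\dots,\ell_s$ is largest at $x_s$. By Lemma 2.2(i), with probability at least $1/2$ we have $|Y_j(x_s)|\le\varepsilon/(8M)$ for all $s\le j$. In that case $\ell_j(x_s)<\ell_s(x_s)$ for $j>s$, so the answers are exact. Moreover $f(x_{M-1})>\varepsilon/2$. □

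This argument loses a factor $\varepsilon^2$ and a cube root. With approximate data, both losses can be removed.

**Theorem 2.7.** *For each $\gamma>0$ there is $Z_0(\gamma)$, independent of $H$, $C$ and $G$, with the following property. If $n$ is an integer with $1\le n\le d(\varepsilon)$ and $Z=n/\varepsilon\ge Z_0(\gamma)$, then*
$$Q_{\min}(\varepsilon Z^{-\gamma},\varepsilon Z^{-2\gamma})\ge nZ^{-9\gamma}-1.$$

*Proof.* We may assume $n>Z^{9\gamma}$. All estimates are for $Z$ large in terms of $\gamma$.

*Step 1. Choice of scale.* Put $r_i=\varepsilon Z^{i\gamma}$ and $n_i=\min\{n,d(r_i)\}$. Let $i\ge0$ be the first index with $d(r_{i+1})\le Z^{-\gamma^2}n_i$. By minimality, $n_i\ge Z^{-i\gamma^2}n>0$. Hence $r_i\le1/2$, so $i\gamma\le1$ and $n_i\ge Z^{-\gamma}n$. Set
$$r=r_i,\quad\beta=4r_{i+1},\quad m=\lceil Z^{7\gamma}\rceil,\quad J=\lceil Z^{\gamma^2/2}\rceil,\quad L=\lceil4/\gamma^2\rceil.$$
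Let $M$ be the largest power of two with $Mm\le n_i$. Then
$$M\ge nZ^{-8\gamma}/4,\qquad d(\beta/4)\le2Z^{-\gamma^2}Mm.\tag{2.13}$$

We have $2^{-J}\le\beta/2$, $W\le4Z$ and $2J^{-1}\log_2W\le Z^{-\gamma^2/4}$. Thus Lemma 2.4 applies with $I=Mm$. The constant $A$ depends only on $\gamma$, and $P\le(1+\log_2Z)^L$. Define
$$\omega=\frac{Z^{-\gamma}}{16},\quad\alpha=\frac r{16P},\quad\kappa=\frac{\omega\alpha}{A\beta},\quad\eta=\omega\kappa,\quad R=\frac{2P\alpha}\eta.$$
Since $\eta=Z^{-3\gamma}/(2^{14}AP)$, we have
$$m\eta^2\ge Z^{\gamma/2},\qquad P(L+1)A\beta\le R/2,\qquad2R/\sqrt m\le r/16.\tag{2.14}$$

*Step 2. Revealing a random leaf.* Take a tree of depth $Mm$ at scale $r$. Its points $p_\sigma$ are distinct. Let $\Omega$ be their set, and let $p=p_\sigma$ be uniform on $\Omega$. Let $\mathcal C$ consist of 0 and the slopes of the tree. Write $h_t=h_{\sigma_1\dots\sigma_{t-1}}$, with slope $g_t$. For $0\le j<M$, *block $j$* consists of the indices $jm<t\le(j+1)m$.

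Let $\mathcal F_0$ be the partition of $\Omega$ given by Lemma 2.3. Suppose that $\mathcal F_0,\dots,\mathcal F_j$ are constructed, and apply Lemma 2.4 at time $j$. For $t$ in block $j$, let $\mathcal G_t$ be generated by $\mathcal F_j$ and $\sigma_1,\dots,\sigma_{t-1}$. Put
$$\zeta_t=\sigma_t-\mathbf E[\sigma_t\mid\mathcal G_t],\qquad\xi_t=\zeta_t\,\mathbf 1\{|h_t(c_j)|\le R\}.$$
These are martingale differences bounded by 2, with conditional variances at most 1.

If $j$ is an $S$-time, the *candidates of type $S$* are
$$K^S=\frac1m\sum_t\xi_tk^S(g_t)\qquad\text{and}\qquad\pm\eta\,k^S(g_t),\tag{2.15}$$
where $t$ runs over block $j$. They belong to $2AG$. A candidate $K$ *succeeds* if $K(p-c_j)\ge\alpha$. List the candidates in a fixed order of their indices.

Obtain $\mathcal F_{j+1}$ from $\mathcal F_j$ by three refinements:

1. Reveal the signs of block $j$.
2. Reveal the index of the first successful candidate, or the fact that there is none.
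3. Partition each resulting atom by Lemma 2.3.

The partition $\mathcal F_M$ consists of singletons, so the conditional entropies of all the refinements, including $\mathcal F_0$, add up to $Mm$. Those of the second kind contribute at most $M\log_2(P(2m+1)+1)$. The value of $D$ on the current atom never increases. Hence all applications of Lemma 2.3 together contribute at most $(J+3)d(\beta/4)$.

By (2.13), these two contributions total at most $Mm/4$. The average conditional entropy of $\sigma_t$ given $\mathcal G_t$ is therefore at least $3/4$.

A sign with probabilities $s$ and $1-s$ has mean absolute deviation $4s(1-s)$ and entropy at most $\sqrt{4s(1-s)}$. Jensen's inequality gives
$$\frac1{Mm}\sum_{t=1}^{Mm}\mathbf E|\zeta_t|\ge\frac12.\tag{2.16}$$

*Step 3. Many blocks contain a success.* Let $E_j$ be the event that, at time $j$,

- identity (2.4) holds,
- $|e_u^S(p-c_j)|\le A\beta$ for all $S$ and $u$, and
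- no candidate succeeds.

Put $q_j=1-\mathbf P(E_j)$. On $E_j$, the failure of the candidates $\pm\eta k^S(g_t)$ gives
$$|g_t(p-c_j)|\le P\alpha/\eta+P(L+1)A\beta\le R.$$
If $|h_t(c_j)|>R$, it follows that $\sigma_t$ equals the sign of $h_t(c_j)$ on $E_j$. This sign is $\mathcal G_t$-measurable, so
$$\mathbf E|\zeta_t-\xi_t|\le4q_j.\tag{2.17}$$

Since $\xi_t\sigma_t\ge0$, (1.6) gives $r|\xi_t|\le\xi_th_t(p)$. Write $h_t(p)=h_t(c_j)+g_t(p-c_j)$, and use (2.4) and the failure of each $K^S$. On $E_j$ we obtain
$$\frac rm\sum_t|\xi_t|\le\Bigl|\frac1m\sum_t\xi_th_t(c_j)\Bigr|+P\alpha+A\beta\sum_{S,u}\Bigl|\frac1m\sum_t\xi_t\theta_u^S(g_t)\Bigr|.$$
By orthogonality of martingale differences and (2.14), the right side has expectation at most $P\alpha+2R/\sqrt m\le r/8$. Using $|\xi_t|\le2$ off $E_j$, together with (2.17), we get
$$\frac1m\sum_t\mathbf E|\zeta_t|\le\frac18+6q_j.$$
By (2.16), the average of the $q_j$ is at least $1/16$.

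The first two requirements of $E_j$ fail with probability at most $P2^{1-J/2}+P(L+1)2^{-J}\le1/32$. So the expected number of blocks with a success is at least $M/32$.

Fix a type $S$ to which the first successful candidate belongs in at least $M/(32P)$ blocks on average. Call such blocks *good*, and denote that candidate by $K_j$. There are only $M$ blocks, so
$$\mathbf P\bigl(\text{at least }M/(64P)\text{ blocks are good}\bigr)\ge1/(64P).\tag{2.18}$$

*Step 4. The oracle.* Consider a deterministic method with at most $M/(64P)-1$ queries. Treat its output as one more query, repeated indefinitely. We go through the $S$-times $j$ in increasing order.

Let $x_j$ be the method's first unanswered query. Put
$$w_j=\sup_{k\in\mathcal N_j^S}k(x_j-c_j)\in[0,A].$$
On each atom of $\mathcal F_j$, choose $k_j\in\mathcal N_j^S$ with $k_j(x_j-c_j)\ge w_j-A\beta$.

If block $j$ is not good, the query waits. If it is good, create the two affine functions
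$$\ell_j=\alpha-K_j(\cdot-c_j),\qquad\ell_j'=\kappa\bigl(k_j(\cdot-c_j)-A\beta\bigr).\tag{2.19}$$
Among all functions created so far, take one that is largest at $x_j$, and answer with its multiple by $\mu=4\varepsilon Z^{-\gamma}/\alpha$. Since $\mu\le1/(2A)$, the $\mu$-multiples of all created functions have slopes in $G$. The answer is $\mathcal F_{j+1}$-measurable. By induction, $x_j$, $w_j$ and $k_j$ are indeed $\mathcal F_j$-measurable.

For $S$-times $s\le j$ we have $\mathcal N_j^S\subset\mathcal N_s^S$. Therefore
$$|k(x_s-c_j)|\le w_s+A\beta\qquad(k\in\mathcal N_j^S).\tag{2.20}$$
Consider the requirements
$$k_j(p-c_j)\le A\beta,\qquad|K(x_s-c_j)|\le\eta(w_s+A\beta),\tag{2.21}$$
for all $S$-times $s\le j$ and all candidates $K$ of type $S$ in block $j$.

For given $j$, the first fails with probability at most $2^{-J}$, by tightness. The second always holds for $K=\pm\eta k^S(g_t)$, by (2.20). For $K=K^S$ and given $s,j$, it fails with probability at most $2e^{-m\eta^2/8}$. This follows from (2.20) and Lemma 2.2(i), applied conditionally on $\mathcal F_j$.

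The total failure probability is at most $M2^{-J}+2M^2e^{-m\eta^2/8}<1/(64P)$. We can therefore fix an outcome for which (2.21) and the event in (2.18) both hold.

*Step 5. Verification.* Let $f$ be the maximum of all the functions (2.19) created for this outcome. Each $K_j$ succeeds and (2.21) holds, so $f(p)\le0$.

Let $s$ be a good block, and put $v=\max\{\alpha,\kappa w_s\}$. Recall that $\kappa A\beta=\omega\alpha$ and $\eta=\omega\kappa$. For each good $j\ge s$, (2.20) and (2.21) give
$$\ell_j'(x_s)\le\kappa w_s\le v,\qquad\ell_j(x_s)\le\alpha+\omega\kappa w_s+\omega^2\alpha\le v+2\omega\alpha.$$
If $v=\alpha$, then $\ell_s(x_s)\ge v-2\omega\alpha$ by (2.21). If $v=\kappa w_s$, then $\ell_s'(x_s)\ge v-2\omega\alpha$ by the choice of $k_s$.

Hence the function selected at $x_s$ is within $4\omega\alpha$ of $f(x_s)$ at that point, and $f(x_s)\ge\alpha/2$. All the answers are thus admissible for $\mu f$, with error $4\omega\alpha\mu=\varepsilon Z^{-2\gamma}$.

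The output of the method is one of these points $x_s$, and
$$\mu f(x_s)-\mu f(p)\ge2\varepsilon Z^{-\gamma}.$$
So the method fails. Finally, $M/(64P)\ge nZ^{-9\gamma}$ by (2.13). □

For $0\le a\le1/2$, define the complexity exponent
$$\chi_{\min}(a)=\limsup_{\varepsilon\to0}\frac{\log(1+Q_{\min}(\varepsilon,a\varepsilon))}{\log(1/\varepsilon)},$$
and define $\chi_{\rm eq}(a)$ in the same way.

**Theorem 2.8.** (i) *If $0<a\le1/2$, then*
$$\rho\le\chi_{\min}(a)\le\chi_{\rm eq}(a)\le\max\{\rho,1\}.$$
*In particular, both exponents equal $\rho$ when $\rho\ge1$.*

(ii) *For exact data, $(\rho-2)/3\le\chi_{\min}(0)\le\chi_{\rm eq}(0)\le\max\{\rho,1\}$. Thus these exponents are finite if and only if $\rho$ is finite.*

*Proof.* If $\rho'>\max\{\rho,1\}$, then $d(r)=O(r^{-\rho'})$. Condition (2.10) then holds for some $q=O(\varepsilon^{-\rho'}\log(1/\varepsilon))$. This gives the upper bounds.

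Let $0<\rho'<\rho$. Along a sequence $\varepsilon\to0$ we have $d(\varepsilon)\ge n:=\lceil\varepsilon^{-\rho'}\rceil$. If $a>0$, then eventually $Z^{-\gamma}\le a$, and Theorem 2.7 gives
$$\chi_{\min}(a)\ge\frac{\rho'-9\gamma(1+\rho')}{1+\gamma(1+\rho')}.$$
Letting $\gamma\to0$ and $\rho'\to\rho$ proves (i). For (ii), when $\rho>2$, apply Theorem 2.6 with $M=\lfloor\varepsilon^{-b}\rfloor$, where $0<b<(\rho-2)/3$. □

*Remark.* The lower bounds concern deterministic methods. Theorem 2.7 uses the errors allowed in Definition 1.1, and it is not asserted for the narrower model (1.5). The precise exponent is not determined here for exact data or for $\rho<1$. The upper bounds count only queries, not arithmetic operations.

## 3. Applications

We first give a simple sufficient condition for the bounds to meet. Put $|x|_G=\sup_{g\in G}g(x)$.

**Theorem 3.1.** *If $C$ is not totally bounded for $|\cdot|_G$, then $\rho\ge1$. Consequently $\chi_{\min}(a)=\chi_{\rm eq}(a)=\rho$ for $0<a\le1/2$.*

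*Proof.* Translate so that $0\in C$. There is $r_0>0$ such that, for every totally bounded set $Y$, some point of $C$ has $|\cdot|_G$-distance greater than $r_0$ from $Y$. Apply this successively to
$$Y=\Bigl\{\sum_{j<i}t_jx_j:|t_j|\le1\Bigr\}.$$
With Lemma 2.2(ii), we obtain $x_i\in C$ and $g_i\in G$ satisfying
$$g_i(x_i)-\sum_{j<i}|g_i(x_j)|\ge r_0.$$

The points $n^{-1}\sum_{i\le n}b_ix_i$, with $b_i\in\{0,1\}$, lie in $C$. Once $b_n,\dots,b_{i+1}$ are fixed, $g_i$ separates the cases $b_i=0$ and $b_i=1$ by at least $r_0/n$. Hence $d(r_0/(2n))\ge n$ for all $n$, and Theorem 2.8 applies. □

Finally, consider the system studied in [1]. We measure accuracy by the resolvents (1.2), but the method does not evaluate them.

**Theorem 3.2.** *Let $F_1,\dots,F_N$ satisfy Condition 1, with $\bigcap_i\mathrm{EP}(F_i)\ne\emptyset$. Suppose that $C-C\subset G$ and $\rho<\infty$. Let $0<\tau\le1$, and let each $F_i$ have a $\delta$-oracle with $\delta\le\tau^2/18$. Then a deterministic method finds $z\in C$ with*
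$$\max_i\|z-T_iz\|\le\tau,$$
*using at most $N\tau^{-2-2\max\{\rho,1\}-o(1)}$ queries as $\tau\to0$.*

*Proof.* For $z\in C$, the bifunction $\frac12[F_i(x,y)+\langle x-z,y-x\rangle]$ has a $(\delta/2)$-oracle with answers $\frac12(g+x-z)\in G$. Theorem 2.5 with $\varepsilon=\tau^2/18$ gives
$$\sum_t\lambda_t\bigl[F_i(x_t,y)+\langle x_t-z,y-x_t\rangle\bigr]\ge-\tau^2/9\quad\forall y\in C.\tag{3.1}$$
This takes at most $\tau^{-2\max\{\rho,1\}-o(1)}$ queries. Put $z_i=\sum_t\lambda_tx_t$.

For $y=T_iz$, monotonicity and (1.2) bound the bracket in (3.1) above by $-\|x_t-T_iz\|^2$. Hence $\|z_i-T_iz\|\le\tau/3$.

For a common solution $y=u$, we have $F_i(x_t,u)\le0$. Concavity of $x\mapsto\langle x-z,u-x\rangle$ then gives $\langle z_i-z,u-z_i\rangle\ge-\tau^2/9$, that is,
$$\|z_i-u\|^2\le\|z-u\|^2-\|z_i-z\|^2+2\tau^2/9.\tag{3.2}$$

Start from any $z\in C$. If $\|z_i-z\|\le2\tau/3$ for all $i$, stop, since $z$ has the required property. Otherwise replace $z$ by some $z_i$ that violates this inequality. By (3.2), each replacement lowers $\|z-u\|^2$ by at least $2\tau^2/9$. Initially $\|z-u\|^2\le1$, by (1.3) and $C-C\subset G$. Thus there are at most $9/(2\tau^2)$ replacements. □

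The exponent in Theorem 3.2 is not claimed to be optimal. The theorem includes consistent systems of variational inequalities, $F_i(x,y)=\langle B_ix,y-x\rangle$ with monotone hemicontinuous $B_i$. It suffices to have approximations $B_i^h:C\to G$ with $\|B_i^hx-B_ix\|\le\tau^2/18$, and these need not be monotone.

## References

[1] J. K. Kim and N. Buong, "An iteration method for common solution of a system of equilibrium problems in Hilbert spaces," *Fixed Point Theory and Applications*, vol. 2011, Article ID 780764, 2011.

[2] E. Blum and W. Oettli, "From optimization and variational inequalities to equilibrium problems," *The Mathematics Student*, vol. 63, pp. 123–145, 1994.

[3] P. L. Combettes and S. A. Hirstoaga, "Equilibrium programming in Hilbert spaces," *Journal of Nonlinear and Convex Analysis*, vol. 6, pp. 117–136, 2005.

[4] P. Santos and S. Scheimberg, "An inexact subgradient algorithm for equilibrium problems," *Computational and Applied Mathematics*, vol. 30, pp. 91–107, 2011.

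[5] O. Devolder, F. Glineur, and Yu. Nesterov, "First-order methods of smooth convex optimization with inexact oracle," *Mathematical Programming*, vol. 146, pp. 37–75, 2014.

[6] A. Rakhlin, K. Sridharan, and A. Tewari, "Sequential complexities and uniform martingale laws of large numbers," *Probability Theory and Related Fields*, vol. 161, pp. 111–153, 2015.

[7] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[8] K. Sridharan, *Learning from an Optimization Viewpoint*, Ph.D. thesis, Toyota Technological Institute at Chicago, 2012.

[9] N. Srebro, K. Sridharan, and A. Tewari, "On the universality of online mirror descent," arXiv:1107.4080, 2011.

[10] B. Bullins, C. Guzmán, D. Martínez-Rubio, and M. Molina, "The first-order oracle complexity of Lipschitz convex optimization in nondual settings," arXiv:2609.20687, 2026.

[11] N. Littlestone, "Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm," *Machine Learning*, vol. 2, pp. 285–318, 1988.

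[12] K. Azuma, "Weighted sums of certain dependent random variables," *Tôhoku Mathematical Journal*, vol. 19, pp. 357–367, 1967.

[13] K. Fan, "Minimax theorems," *Proceedings of the National Academy of Sciences of the USA*, vol. 39, pp. 42–47, 1953.

[14] M. Malliaris and S. Shelah, "Regularity lemmas for stable graphs," *Transactions of the American Mathematical Society*, vol. 366, pp. 1551–1585, 2014.

[15] S. Ben-David, D. Pál, and S. Shalev-Shwartz, "Agnostic online learning," in *Proceedings of the 22nd Conference on Learning Theory*, 2009.

[16] A. Nemirovski, S. Onn, and U. G. Rothblum, "Accuracy certificates for computational problems with convex structure," *Mathematics of Operations Research*, vol. 35, pp. 52–78, 2010.
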